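# SHATTER EXPONENTS DETERMINE THE MINIMAX COST OF REUSING A BINARY EVALUATION CACHE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A library of $K$ models has been scored on $h$ shared examples, and $W$ further evaluations may be spent to refine all $K$ mean scores. Under arbitrary dependence between models, an MSE below about $1/(4h)$ is known to require work linear in $K$. We study libraries that have structure unknown to the evaluator. Scores are binary, any $m$ examples distinguish at most $Am^v$ models, and any $m$ models distinguish at most $Am^u$ examples. The models to run are chosen before each fresh example is seen. For integers $v,u\ge2$ and sufficiently large $A$, we determine the minimax per-model MSE for all $K,h,W$, up to constants depending on $(A,v,u)$. For large libraries, the work needed for MSE $d$ has two thresholds. Down to $d\asymp h^{-1-1/u}$, the whole library can be refined for the price of one model, up to a necessary squared logarithm. The work then jumps polynomially, but stays independent of $K$ down to $d\asymp h^{-2}$. One unbiased polynomial-time policy attains these rates without knowing $(A,v,u)$. Finally, for any family of binary libraries closed under removing models, the smallest MSE approachable with work independent of $K$ is exactly $1/[4(\sqrt h+1)^2]$ if the VC dimension is unbounded, and $O(h^{-2})$ otherwise.

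## 1 INTRODUCTION

Large model libraries are usually built from related parts, such as checkpoints of one run or compressions of one network. When such a library is scored on shared examples, the stored table records which models behave alike and which examples test the same thing. A later request for more precise scores should be able to use this information.

Anonymous (2027) formalized refinement from a cache of $h$ complete score vectors. For comparisons with a common reference under arbitrary dependence, that paper found the exact threshold

$$d_0(h)=\frac1{4(\sqrt h+1)^2},$$

below which fresh work is linear in the number of models. Its hard populations have mutually independent models, so no model says anything about another. This leaves open the case in which a shared cache should help most:

> *which libraries can be refined far below $d_0(h)$ without paying for every model, and what does this cost when their structure must be learned from the cache?*

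Existing methods give partial answers. Covariance-based allocation optimizes linear estimators (Schaden & Ullmann, 2020; Cowen-Breen et al., 2026), but models can be uncorrelated and still determine one another. Matrix completion supplies nonlinear predictions whose bias can be removed (Fisch et al., 2026), but the gain depends on how accurate those predictions happen to be.

We measure structure by counting the patterns that the score table can display, and we keep the acquisition protocol and marginal MSE contract of Anonymous (2027). The cache then has two uses. Its columns allow most models to be replaced by a few representatives. Its rows allow a fresh example to be recognized from a few scores, so that the other scores can be predicted. These uses run out at different precisions, which produces two thresholds.

### 1.1 Overview of Our Results

**The minimax law.** Suppose scores are binary, $m$ examples distinguish at most $Am^v$ models, and $m$ models distinguish at most $Am^u$ examples. For integers $v,u\ge2$ and large enough $A$, Theorem 1 gives the minimax MSE for all $K,h,W$. For large $K$, the work needed for MSE $d$ is as follows. Entries and boundaries hold up to constants depending on $(A,v,u)$.

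| Target | Minimax fresh work |
|---|---|
| $h^{-1-1/u}\lesssim d\lesssim h^{-1}$ | $d^{-1}\log^2\frac1{hd}$ |
| $h^{-2}\lesssim d\lesssim h^{-1-1/u}$ | $h\,(hd)^{-v}$ |
| $d\lesssim h^{-2}$ | $K/\sqrt d$ |

Under arbitrary dependence, all three ranges cost order $K/d$.

**One policy for all exponents.** The upper bound is attained by a policy given only $K,h,W$ and the scores (Theorem 2). It is unbiased for every binary population, and its guarantee extends to populations that are only close to a structured one. On some libraries it improves polynomially on the best linear unbiased design, even when that design knows the covariance (Proposition 3).

**A dichotomy.** For libraries of VC dimension at most $V$, the smallest MSE approachable with work independent of $K$ is $\min\{V,h\}/h^2$, up to absolute constants. For a family of unbounded VC dimension that is closed under removing models, it is exactly $d_0(h)$ (Theorem 3). This identifies the property responsible for the threshold of Anonymous (2027).

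**Related work.** Appendix A discusses earlier results and the origins of our tools.

## 2 PRELIMINARIES

Score vectors $Y_1,Y_2,\dots$ are i.i.d. from an unknown population $P$ on $\{0,1\}^K$ with mean $\mu$. The first $h\ge1$ are observed completely. Before each later row is drawn, a policy selects a set $S_t\subseteq[K]$ using all past observations and independent randomness. It sees only those coordinates and may stop at any time. The work $\sum_t|S_t|$ must be at most $W$ on every run. We write $x_i$ for the number of fresh evaluations of model $i$.

The *table* of $P$ is the binary matrix with one row for each support point and one column for each model. The class $\mathcal P_K(A,v,u)$ contains the populations whose tables satisfy, for every $m\ge1$:

- any $m$ rows display at most $Am^v$ distinct columns;
- any $m$ columns display at most $Am^u$ distinct rows.

Thus $v$ and $u$ are the primal and dual shatter exponents. The policy is not given the table. The minimax risk is

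$$R_K(h,W)=\inf_{\text{policy},\,\widehat\mu}\ \sup_{P\in\mathcal P_K(A,v,u)}\ \max_{i\le K}\ \mathbb E(\widehat\mu_i-\mu_i)^2 .$$

For example, let model $i$ have a hidden skill vector $s_i\in\mathbb R^r$ and pass example $(a,b)$ when $\langle a,s_i\rangle\ge b$. Then one can take $v=u=r$, with $A$ depending only on $r$. The *VC dimension* of a table is the largest number of rows on which its columns display every pattern. VC dimension $V$ implies membership in $\mathcal P_K(2,V,2^{V+1})$ (Sauer, 1972; Assouad, 1983).

We state results for means. The upper bounds apply to all differences $\mu_i-\mu_j$ with a factor four. The lower bound in Theorem 1 also applies to a reference star, since its instances admit an extra model that always scores zero.

Unless called absolute, the constants $c,C$ and those in $\asymp$ depend only on $(A,v,u)$. Logarithms are natural unless a base is shown.

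## 3 THE MINIMAX LAW AND ITS TWO THRESHOLDS

For real $h\ge1$ and $W\ge0$, define

$$\rho(h,W)=\frac1h\left[\frac{\log^2(2\omega)}{\omega}+\min\{h^{-1/u},\omega^{-1/v}\}+\frac1h\right],\qquad \omega=1+\frac Wh. \tag{1}$$

Changing $h$ or $W$ by a bounded factor changes $\rho$ by a bounded factor. Let $\bar h=h+W/K$, the cache size obtained by spending the whole budget on complete rows.

**Theorem 1.** *Fix integers $v,u\ge2$. There is $A_0(v,u)$ such that, for $A\ge A_0$ and all integers $K,h\ge1$ and $W\ge0$,*

$$R_K(h,W)\asymp\rho(\bar h,W).$$

*The lower bound allows adaptive requests, adaptive stopping, and arbitrary estimators.*

When $W\le Kh$ we have $\bar h\asymp h$, so the rate does not depend on $K$. Let $W_K^\star(h,d)$ be the least $W$ with $R_K(h,W)\le d$.

**Corollary 1.** *Under the assumptions of Theorem 1, there are $0<c<C$ such that, for $K$ sufficiently large given $(h,d,A,v,u)$,*

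$$W^\star_K(h,d)\asymp\begin{cases}d^{-1}\log^2\frac1{hd},& Ch^{-1-1/u}\le d\le ch^{-1},\\ h(hd)^{-v},& Ch^{-2}\le d\le ch^{-1-1/u},\\ K/\sqrt d,& 0<d\le ch^{-2}.\end{cases}$$

At the first threshold, a constant-factor change in $d$ raises the work from order $h^{1+1/u}\log^2h$ to order $h^{1+v/u}$. At the second, the work becomes linear in $K$. For fixed $K,h$ and $d\to0$, Theorem 1 gives work of order $\log^2(2K)/d$.

To interpret the thresholds, put $\varepsilon=hd$. If scores can be predicted with error probability $\varepsilon$, the cache corrects the bias at a variance cost of $\varepsilon/h=d$. At resolution $\varepsilon$ there are at most about $\varepsilon^{-u}$ kinds of examples and $\varepsilon^{-v}$ kinds of models. While $\varepsilon^{-u}\le h$, a typical fresh example resembles a cached one and is cheap to recognize. Beyond that point, each kind of model needs about $h$ evaluations of its own. Once $\varepsilon<1/h$, the cache cannot determine which models are of the same kind.

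## 4 LEARNING THE STRUCTURE FROM THE CACHE

Call $P$ *$\eta$-close* to $P_0$ if there is a coupling of $Y\sim P$ and $Z\sim P_0$ with $\Pr(Y_i\ne Z_i)\le\eta$ for every $i$. The discrepancies may be arbitrarily dependent.

**Theorem 2.** *There is a randomized policy that is given only $K,h,W$, uses $\mathrm{poly}(K,h,W)$ arithmetic operations, and is unbiased for every $P$ on $\{0,1\}^K$. For all real $A\ge1$ and $v,u\ge2$, it satisfies (a) and (b).*

*(a) If $P\in\mathcal P_K(A,v,u)$, every model has MSE at most $C\rho(\bar h,W)$.*

*(b) If $P$ is $\eta$-close to a member of $\mathcal P_K(A,v,u)$, every model has MSE at most*

$$C\left[\rho(\bar h,W)+\frac\eta{\bar h}+\frac{\log K}{\bar h^2}\right].$$

*Under the assumptions of Theorem 1, the rate in (b) is minimax over these populations whenever $\max\{1,\log K\}/\bar h\le\eta\le1/2$.*

The policy first buys $\lfloor W/(2K)\rfloor$ complete rows. This leaves at least $\bar h/3$ cached rows and $W/2$ work. From now on $h$ and $W$ denote these new values, and it suffices to prove (a) and (b) with $h$ in place of $\bar h$.

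If $h<10$ or $W<42h$, the cached means suffice. Otherwise take five disjoint cache blocks of $n=\lfloor h/5\rfloor$ rows and put $L=\lfloor\log_2(W/(21h))\rfloor\ge1$. Then $2^L\asymp\omega$.

For the analysis, attach to each row $Y_t$ its coupled row $Z_t\sim P_0\in\mathcal P_K(A,v,u)$. Let $\widehat\eta_b$ be the largest, over models, fraction of rows of block $b$ on which the two scores differ. Put $\bar\eta=\mathbb E\widehat\eta_b$, so that $\Pr(Y_i\ne Z_i)\le\bar\eta$. In case (a), $\bar\eta=0$. In case (b), $\mathbb Ee^{n\widehat\eta_b}\le Ke^{(e-1)n\eta}$, so Jensen's inequality gives

$$\bar\eta\le2\eta+(\log K)/n. \tag{2}$$

### 4.1 From predictions to estimates

A *ladder* consists of nested sets $S_1\subseteq\dots\subseteq S_L$ of models and binary predictors $g_{\ell,i}(y)$ that depend only on $y_{S_\ell}$, with $g_{0,i}=0$. Define

$$w_\ell=2^{\ell-L}\min\{2^{(L-\ell)/4},L\},\qquad \lambda_i(y)=\frac13\sum_{\ell=0}^Lw_\ell\,\mathbf 1\{g_{\ell,i}(y)\ne y_i\}.$$

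The weights increase to $w_L=1$ and sum to less than $3$, so the loss $\lambda_i$ lies in $[0,1]$.

For $1\le\ell\le L$, query $S_\ell$ on $\lceil n/w_{\ell-1}\rceil$ fresh rows, and let $\widehat E_\ell$ average over them. Let $\widehat E_*$ average over block 5. Use the multilevel estimator

$$\widehat\mu_i=\sum_{\ell=1}^L\widehat E_\ell(g_{\ell,i}-g_{\ell-1,i})+\widehat E_*(y_i-g_{L,i}).$$

Given a ladder built from blocks 1–4, the terms are independent and their means telescope to $\mu_i$. Two predictors can differ only when one of them is wrong. Summing variances therefore gives, for an independent row $Y$,

$$\mathbb E(\widehat\mu_i-\mu_i)^2\le\frac6n\,\mathbb E\lambda_i(Y). \tag{3}$$

If $|S_\ell|\le4\cdot2^\ell$, the work is at most

$$\sum_{\ell=1}^L\frac{8n2^\ell}{w_{\ell-1}}\le16n2^L\sum_{j=1}^L\left(2^{-j/4}+\frac1L\right)\le21h2^L\le W .$$

### 4.2 Grouping the models

In each block $b\in\{1,2,3\}$, measure the distance between two models by their fraction of disagreements. Order the models greedily, always appending one farthest from those already listed. Let $a_b^k(i)$ be the model nearest to $i$ among the first $\min\{k,K\}$. Break ties by index.

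The *anchor ladder* queries the first $k=2^\ell$ models of each order at level $\ell$. It predicts $y_i$ by the majority of the scores of $a_1^k(i),a_2^k(i),a_3^k(i)$.

**Proposition 1.** *For every $i$, the anchor ladder has $\mathbb E\lambda_i(Y)\le C(2^{-L/v}+1/n+\bar\eta)$.*

### 4.3 Recognizing the examples

Let $\mathcal R$ contain the first $N=\lceil\exp(\log^2n)\rceil$ models in the order of block 1, or all models if $K<N$. Put $a(i)=a_1^N(i)$. Call the rows $X_1,\dots,X_n$ of block 2 *prototypes*.

A distribution $\alpha$ on $\mathcal R$ defines a random ladder as follows. Draw probes $I_1,\dots,I_{2^L}$ independently from $\alpha$. Given a row $y$, start each prototype at weight one, and halve its weight whenever it disagrees with $y$ on a probe. Let $f_t(y)_a$ be the weighted majority of the scores $X_{j,a}$ after $t$ probes. Level $\ell$ queries the first $2^\ell$ probes and predicts with $f_{t_\ell}$, where $t_\ell$ is uniform on $\{2^{\ell-1},\dots,2^\ell-1\}$.

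Such a ladder is accurate on average under $\alpha$. To make it accurate for each model, we reweight using block 3. Start with $\alpha^1$ uniform. For $s=1,\dots,n$, draw a ladder from $\alpha^s$, compute its losses $(\lambda_a^s)_{a\in\mathcal R}$ on row $s$ of block 3, and set

$$\alpha^{s+1}_a\propto\alpha^s_a\,2^{\lambda^s_a}.$$

The *probe ladder* is a uniformly chosen one of these $n$ ladders. Model $i$ uses the predictors of $a(i)$.

**Proposition 2.** *For every $i$, the probe ladder has $\mathbb E\lambda_i(Y)\le C(L^22^{-L}+n^{-1/u}+\bar\eta)$.*

The main difficulty is that $\alpha^s$ concentrates on the models for which the prototypes have been failing. The prototypes must therefore cover the population in a metric chosen after they are seen. Lemma 2 in Appendix B shows that they do so at the rate $n^{-1/u}$.

The final policy queries the union of the two ladders' sets, which has size at most $4\cdot2^\ell$ at level $\ell$. For each model it uses the ladder with the smaller average loss on block 4. Appendix B completes the analysis.

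### 4.4 Comparison with a covariance oracle

**Proposition 3.** *Let $v\ge2$ be an integer, $W\ge1$, and $K=\lceil W/h\rceil$. There is $P\in\mathcal P_K(3,v,v)$ such that, on every fixed layout of work at most $W$, every linear estimator that is unbiased for all populations has MSE at least $\omega^{-1/v}/(8h)$ for some model. The layout and weights may depend on $P$.*

*Proof.* Choose a prime $q\in[\omega^{1/v},2\omega^{1/v}]$. Let the example be uniform in $\mathbb F_q^{v+1}$, and let the models be indicators of $K\le q^v$ distinct hyperplanes through the origin. The trace of a hyperplane on $m$ points is determined by at most $v$ of them that span it. Duality gives the same count for rows, with one more for the zero example. Hence $P\in\mathcal P_K(3,v,v)$.

The scores are pairwise independent, with variance at least $1/(2q)$. Some model is observed at most $2h$ times, and in its estimate the weights on those observations sum to one. Its variance is thus at least $1/(4qh)$. ∎

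For $\omega\le h^{1/v}$, Theorem 2 gives MSE at most $C\log^2(2\omega)/(\omega h)$ on the same population. This is better by a factor $\omega^{1-1/v}$, up to logarithms.

## 5 WHEN WORK MUST GROW WITH THE LIBRARY

Let $\mathcal L$ be a family of finite binary matrices. Define $R_K(h,W;\mathcal L)$ as before, with $P$ ranging over all distributions on the rows of the $K$-column members of $\mathcal L$. Put

$$d_*(h;\mathcal L)=\inf_W\sup_KR_K(h,W;\mathcal L).$$

Every target above $d_*$ can be met by a budget independent of $K$, and no target below it can.

**Theorem 3.** *(a) If $\mathcal L$ is the family of all matrices of VC dimension at most $V\ge1$, then, with absolute constants,*

$$d_*(h;\mathcal L)\asymp\min\{V,h\}/h^2 .$$

*(b) If $\mathcal L$ is closed under deleting columns and has unbounded VC dimension, then $d_*(h;\mathcal L)=d_0(h)$ for every $h$.*

For families closed under removing models, no threshold order lies strictly between $h^{-2}$ and $h^{-1}$. Appendix D gives the proof.

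## 6 CONCLUSION

For binary libraries of bounded VC dimension, a cache of $h$ rows supports MSE of order $h^{-2}$ with fresh work independent of the library size. The dual shatter exponent determines how long refinement costs about as much as evaluating one model. The primal exponent determines the cost after that.

The guarantees are marginal for each model, and the constants are not optimized. The matching lower bound needs integer exponents of at least two, and it does not cover policies that adapt within a single example. Independent noise at a constant rate $\eta$ limits the gain to a constant factor, as the term $\eta/\bar h$ shows. We have not measured how close real libraries are to the classes studied here.

# APPENDIX

## A RELATED WORK

**Cache reuse and efficient evaluation.** The protocol, the marginal contract, and $d_0(h)$ are from Anonymous (2027). We also borrow that paper's method of charging all models under one product prior. Its results have exact constants for unrestricted populations, while ours give rates for structured ones.

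MultiPPI (Cowen-Breen et al., 2026) is minimax over all laws with a given covariance. Proposition 3 is consistent with this, since our class constrains more than second moments. CollabEval (Fisch et al., 2026) combines matrix completion with the bias correction of prediction-powered inference (Angelopoulos et al., 2023) and proves asymptotic validity. Helm et al. (2026) use cached responses to predict the score of a new model. To our knowledge, the minimax work under shatter conditions had not been determined.

**Structure of binary tables.** Tables of bounded VC dimension are known to have few row and column clusters (Haussler, 1995; Alon et al., 2007). Neighbor methods for matrices with unknown latent structure appear in Lee et al. (2016). The closest precedent for the $h^{-2}$ threshold is in privacy. Bassily et al. (2020) use a small public sample to cover a known VC class before answering its queries on private data, and the dual VC dimension enters their bounds. In our problem the class is unknown, and each entry read has a cost.

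**Tools.** The estimator is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), and the greedy order is that of Gonzalez (1985). Proposition 1 adapts the majority-of-three argument of Aden-Ali et al. (2024) to approximate and noisy neighbors. The probe ladder combines weighted majority (Littlestone & Warmuth, 1994) with reweighting in the manner of Chazelle & Welzl (1989). Lemmas 1 and 2 use ghost samples (Vapnik & Chervonenkis, 1971) and the subsampling idea behind margin bounds (Schapire et al., 1998). Lemma 3 is an unbalanced form of the construction of Bukh (2015). The squared logarithm has the same spectral source as the factorization norm of intervals (Matoušek et al., 2020).

## B PROOFS OF THE UPPER BOUNDS

Let $\mathcal X$ be the support of $P_0$. Within a block, $\widehat P$ denotes the empirical law of the $n$ coupled rows $Z_t$.

We use the following **packing theorem** (Haussler, 1995; Matoušek, 1999, Chapter 5). Suppose a family of subsets of a finite set has at most $Am^s$ traces on every $m$ points, where $s>1$. Under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $\delta\in(0,1]$ has at most $C(A,s)\delta^{-s}$ members. General measures follow from uniform ones by repeating points and approximating. The theorem applies to columns with $s=v$ and to rows with $s=u$.

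### B.1 A one-sided deviation bound

**Lemma 1.** *Let $\mathcal G$ be a family of pairs $G\subseteq G^+\subseteq\mathcal X$. For $T\subseteq\mathcal X$, let $\mathcal N(T)$ be the least size of a family $\mathcal B$ such that each pair has some $B\in\mathcal B$ with $G\cap T\subseteq B\subseteq G^+$. If $T$ is the set of values of $2n$ independent draws from $P_0$, then*

$$\mathbb E\max_{\mathcal G}\,[P_0(G)-2\widehat P(G^+)]\le\frac3n\,\mathbb E\log\mathcal N(T).$$

*Proof.* Let $\widehat P'$ be the empirical law of $n$ further draws, and let $T$ contain the values of both samples. By Jensen's inequality and the inclusions, the left side is at most $\mathbb E\max_{B\in\mathcal B}[\widehat P'(B)-2\widehat P(B)]$.

Swap the $t$th draws of the two samples independently with probability $1/2$. This preserves their joint law and the set $T$. For fixed $B$, the average of $\exp\{\frac n3[\widehat P'(B)-2\widehat P(B)]\}$ over swaps is a product of factors equal to $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2<1$. Sum over $B$ and apply Jensen's inequality again. ∎

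### B.2 Proof of Proposition 1

Fix $i$ and $k$. Let $r$ be the largest distance in block $b$ from a model to the first $k$ models. If $r>0$, the first $k+1$ models are pairwise at least $r$ apart, so their $Z$-columns are pairwise at least $r-2\widehat\eta_b$ apart. The packing theorem gives $r\le Ck^{-1/v}+2\widehat\eta_b$. Hence the set $E_b=\{z\in\mathcal X:z_i\ne z_{a_b^k(i)}\}$ satisfies

$$\mathbb E\widehat P(E_b)\le\mathbb E(r+2\widehat\eta_b)\le s:=C(k^{-1/v}+\bar\eta).$$

Fix $U\subseteq\mathcal X$ and apply Lemma 1 to the sets $G=G^+=U\cap\{z_i\ne z_j\}$, $j\le K$. Here $\mathcal N(T)\le A(1+|T\cap U|)^v$ and $\mathbb E|T\cap U|\le2nP_0(U)$. Therefore

$$\mathbb EP_0(E_b\cap U)\le2s+\frac Cn\log\big(e+nP_0(U)\big). \tag{4}$$

Taking $U=\mathcal X$ and adding the two discrepancy probabilities on a new row gives a bound needed later:

$$\Pr\big(Y_i\ne Y_{a_b^k(i)}\big)\le C\left(k^{-1/v}+\bar\eta+\frac{\log(2n)}n\right). \tag{5}$$

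The majority vote removes this logarithm. Let $p(z)=\Pr(z\in E_b)$, which does not depend on $b$. For $j\ge1$ put $U_j=\{p>2^{-j}\}$ and $m_j=nP_0(U_j)$. The left side of (4) for $U_j$ is at least $2^{-j}m_j/n$. Since $\log(e+x)\le1+3x^{1/3}$,

$$m_j\le C2^j\big(ns+1+m_j^{1/3}\big),\qquad\text{and so}\qquad m_j\le C2^{3j/2}(ns+1).$$

The sets $E_1,E_2,E_3$ are independent. A new $Z$ therefore lies in at least two of them with probability at most

$$3\,\mathbb Ep(Z)^2\le3\sum_{j\ge1}4^{1-j}\frac{m_j}n\le C\left(s+\frac1n\right).$$

Discrepancies between $Y$ and $Z$ at model $i$ and its three anchors add at most $4\bar\eta$. Level $\ell$ thus errs with probability at most $C(2^{-\ell/v}+1/n+\bar\eta)$, and this bound is trivial for $\ell=0$. Multiply by $w_\ell\le2^{-3(L-\ell)/4}$ and sum. Because $1/v\le1/2<3/4$, the sum is dominated by its term at $\ell=L$. ∎

### B.3 Neighbors in a metric chosen after sampling

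For a distribution $\alpha$ on models, write $d_\alpha(y,y')=\sum_a\alpha_a|y_a-y'_a|$.

**Lemma 2.** *Let $\alpha$ be random and depend arbitrarily on block 2. Let the new pair $(Y,Z)$ be independent of $\alpha$ and block 2 jointly. For $\tau\in[1/n,1]$, let $r_\tau$ be the least radius for which the closed $d_\alpha$-ball about $Y$ contains at least $\tau n$ prototypes. Then*

$$\mathbb Er_\tau\le C(\tau^{1/u}+\bar\eta).$$

*Proof.* Fix $\delta\in(0,1]$. Let $\mathcal G$ contain all pairs $(G,G^+)$ in which $G\subseteq\mathcal X$ and $G^+=\{z\in\mathcal X:d_\beta(z,G)\le\delta\}$ for some distribution $\beta$ on models.

*Step 1: counting.* Fix $T$ with $|T|\le2n$ and one such pair. Draw a list $S$ of $m=\lceil16\delta^{-1}\log(2n)\rceil$ models from $\beta$, and let $d_S$ be the fraction of disagreements on $S$. By the Chernoff bound, two rows with $d_\beta>\delta$ have $d_S<\delta/2$ with probability at most $e^{-m\delta/8}\le(2n)^{-2}$. Some list $S$ therefore avoids this event for every pair of rows in $T$.

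By the packing theorem, $T$ has a partition into at most $C\delta^{-u}$ cells of $d_S$-diameter less than $\delta/2$. Fix one such partition for each possible $T\times S$ submatrix. The cells have $d_\beta$-diameter at most $\delta$, so the union $B$ of the cells meeting $G$ satisfies $G\cap T\subseteq B\subseteq G^+$. There are at most $(A(2n)^v)^m$ submatrices. Counting unions of cells gives

$$\log\mathcal N(T)\le C\big(\delta^{-u}+\delta^{-1}\log^2(2n)\big). \tag{6}$$

*Step 2: poorly covered rows.* Let $Z_j$ be the row coupled to $X_j$. Put $\xi_j=d_\alpha(X_j,Z_j)$ and $\xi=d_\alpha(Y,Z)$, and call prototype $j$ *clean* if $\xi_j\le\delta$. Let $G$ contain the $z\in\mathcal X$ for which fewer than $\tau n$ clean prototypes have $d_\alpha(z,Z_j)\le2\delta$. Form $G^+$ with $\beta=\alpha$.

A maximal $\delta$-separated subset of $G$ has at most $C\delta^{-u}$ points, and the balls of radius $2\delta$ about them cover $G^+$. By the definition of $G$,

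$$\widehat P(G^+)\le C\tau\delta^{-u}+\frac1n\#\{j:\xi_j>\delta\}.$$

If $Z\notin G$ and $\xi\le\delta$, the triangle inequality gives $r_\tau\le4\delta$. Also $\Pr(Z\in G)=\mathbb EP_0(G)$ by independence. Lemma 1, (6), and $1/n\le\tau$ now give

$$\Pr(r_\tau>4\delta)\le\Pr(\xi>\delta)+\frac2n\sum_j\Pr(\xi_j>\delta)+C\tau\delta^{-u}+\frac{C\log^2(2n)}{n\delta}.$$

*Step 3: integration.* We have $\mathbb E\xi\le\bar\eta$ by independence, and $n^{-1}\sum_j\xi_j\le\widehat\eta_2$ for every $\alpha$. Integrate over $\delta\in[\tau^{1/u},1]$, and bound the probability by one for smaller $\delta$. This yields

$$\mathbb Er_\tau\le C\left(\tau^{1/u}+\bar\eta+\frac{\log^3(2n)}n\right).$$

Since $u\ge2$, the last term is at most $Cn^{-1/u}\le C\tau^{1/u}$. ∎

### B.4 Proof of Proposition 2

Put $\gamma=n^{-1/u}+\bar\eta$. Take $\alpha$ and $Y$ as in Lemma 2, with $\alpha$ supported on $\mathcal R$, and draw a ladder from $\alpha$. Let

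$$e_\ell=\mathbb E\sum_a\alpha_a\mathbf 1\{g_{\ell,a}(Y)\ne Y_a\}.$$

*Average loss.* Call probe $t+1$ a mistake if $f_t(Y)_{I_{t+1}}\ne Y_{I_{t+1}}$. Each mistake multiplies the total prototype weight by at most $3/4$. Suppose a set $J$ of prototypes has on average $D$ disagreements with $Y$ on the first $2^\ell$ probes. Its weight is then at least $|J|2^{-D}$ by convexity. The number of mistakes on those probes is therefore at most $4[\log(n/|J|)+D]$.

Take $\tau=\max\{2^{-u\ell},1/n\}$, and let $J$ be the prototypes within $r_\tau$ of $Y$. This set does not depend on the probes, so $\mathbb ED\le2^\ell\,\mathbb Er_\tau$. Each probe is a new draw from $\alpha$, so the expected number of mistakes is at least $\sum_{j=1}^\ell2^{j-1}e_j$. Lemma 2 gives, for $1\le\ell\le L$,

$$\sum_{j=1}^\ell2^je_j\le C(\ell+2^\ell\gamma)\le C\sum_{j=1}^\ell(1+2^j\gamma).$$

The numbers $2^{-\ell}w_\ell$ are nonincreasing and at most $L2^{-L}$. Summation by parts therefore gives

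$$\sum_{\ell=1}^Lw_\ell e_\ell\le C\sum_{\ell=1}^L2^{-\ell}w_\ell(1+2^\ell\gamma)\le C(L^22^{-L}+\gamma).$$

Adding the level-zero term, which is at most $w_0\le L2^{-L}$, we obtain

$$\mathbb E\sum_a\alpha_a\lambda_a(Y)\le C(L^22^{-L}+\gamma). \tag{7}$$

*Loss of each model.* Since $2^x\le1+x$ on $[0,1]$, round $s$ multiplies the sum of the unnormalized weights on $\mathcal R$ by at most $1+\langle\alpha^s,\lambda^s\rangle$. Thus, on every run and for every $a\in\mathcal R$,

$$\sum_{s=1}^n\lambda^s_a\le\log_2N+2\sum_{s=1}^n\langle\alpha^s,\lambda^s\rangle .$$

Row $s$ of block 3 is independent of blocks 1 and 2, of $\alpha^s$, and of the $s$th ladder. Hence (7) applies to every round. For the same reason, the expected loss of the output ladder for $a(i)$ on a new row equals $n^{-1}\sum_s\mathbb E\lambda^s_{a(i)}$. As $(\log_2N)/n\le Cn^{-1/u}$, this loss is at most $C(L^22^{-L}+\gamma)$.

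Finally, $\lambda_i(y)\le\lambda_{a(i)}(y)+\mathbf 1\{y_i\ne y_{a(i)}\}$. Since $N^{-1/v}\le e^{v/4}/n$, inequality (5) bounds the mean of the last term by $C\gamma$. ∎

### B.5 Proof of Theorem 2(a) and (b)

Condition on the two ladders and fix $i$. Let $\Lambda_1,\Lambda_2$ be their population losses for model $i$, and let $\widehat\Lambda_1,\widehat\Lambda_2$ be their average losses on block 4. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb E\exp\{n(\Lambda_j/2-\widehat\Lambda_j)\}\le1$. Hence $\mathbb E\max_j(\Lambda_j-2\widehat\Lambda_j)\le2/n$.

The selected ladder therefore has expected loss at most $2\min_j\mathbb E\Lambda_j+2/n$. By (3) and Propositions 1 and 2,

$$\mathbb E(\widehat\mu_i-\mu_i)^2\le\frac Cn\left[\min\{2^{-L/v},\,L^22^{-L}+n^{-1/u}\}+\frac1n+\bar\eta\right]\le C\left[\rho(h,W)+\frac{\bar\eta}h\right].$$

This proves (a), and (2) gives (b). The policy consists of greedy orderings, weight updates, and averages, each of polynomial size in $K,h,W$. ∎

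## C PROOFS OF THE LOWER BOUNDS

A larger cache can only help, so we may replace $h$ by $\lceil\bar h\rceil$. We therefore assume $W\le Kh$ and prove a lower bound for each term of (1). Instances with fewer than $K$ models are padded with models that always score zero.

We use a standard two-point bound. If two targets differ by $\Delta$ and the corresponding laws of an estimate are within total variation $1/2$, then one of the two MSEs is at least $\Delta^2/8$.

### C.1 The terms $h^{-2}$ and $\eta/h$

Under the all-zero population, some model $i$ has $\mathbb Ex_i\le h$. Change that model alone to Bernoulli$(1/(4h))$. Both populations lie in $\mathcal P_K(2,v,u)$. The two runs can be coupled to agree until a one is observed, which has probability at most $(h+\mathbb Ex_i)/(4h)\le1/2$. Hence

$$R_K(h,W)\ge1/(128h^2). \tag{8}$$

For $1/h\le\eta\le1/2$, let all models be independent Bernoulli$(\eta)$, and again choose $i$ with $\mathbb Ex_i\le h$. Lower its mean by $\Delta=\frac14\sqrt{\eta/h}\le\eta/4$. Both populations are $\eta$-close to the all-zero one. By the chain rule, the KL divergence between the transcripts is at most

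$$\frac{2h\Delta^2}{(\eta-\Delta)(1-\eta+\Delta)}\le\frac13 .$$

Pinsker's inequality gives risk at least $\eta/(128h)$. Together with the lower bound in Theorem 1, this proves the last assertion of Theorem 2.

### C.2 The squared logarithm

Let $J=\max\{1,\lfloor(W/h)^{1/3}\rfloor\}\le K$ and $\varphi_j(x)=\sqrt2\cos(\pi jx)$. Draw an example $x\in[0,1]$ with density $1+\sum_{j\le J}\theta_j\varphi_j(x)$, where $|\theta_j|\le1/(3J)$. This density is at least $1/2$. Model $i\le J$ scores $\mathbf 1\{x\le s_i\}$, where $s_i=i/(J+1)$. Both pattern counts are at most $m+1$, so these populations lie in the class.

The means are

$$\mu_i=s_i+\sum_{j\le J}\frac{\theta_j}{\pi j}\sqrt2\sin(\pi js_i).$$

The vectors $(\sqrt2\sin(\pi js_i))_{i\le J}$ form an orthogonal basis of $\mathbb R^J$ with squared norms $J+1$. Every estimate $\widehat\mu$ thus defines an estimate $\widehat\theta$ with

$$\frac1{J+1}\sum_{i\le J}(\widehat\mu_i-\mu_i)^2=\sum_{j\le J}\frac{(\widehat\theta_j-\theta_j)^2}{\pi^2j^2}.$$

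Give the $\theta_j$ independent cosine-squared priors on their range, each with Fisher information $9\pi^2J^2$. The van Trees inequality (Gill & Levit, 1995) gives

$$\mathbb E(\widehat\theta_j-\theta_j)^2\ge(F_j+9\pi^2J^2)^{-1},$$

where $F_j$ is the prior-averaged Fisher information of the transcript about $\theta_j$.

A request $S$ reveals which of at most $|S|+1$ intervals contains $x$. Let $\Pi_S$ be the projection of $L^2[0,1]$ onto the functions constant on these intervals. The information in this request about $\theta_j$ is

$$\sum_I\frac{(\int_I\varphi_j)^2}{P_\theta(I)}\le2\|\Pi_S\varphi_j\|^2 .$$

The $\varphi_j$ are orthonormal and orthogonal to constants, so the sum over $j$ is at most $2|S|$. Requests are chosen before their rows, so the score increments are martingale differences and information adds along the transcript. Thus $\sum_jF_j\le2hJ+2W$.

By Cauchy–Schwarz and $J\le J^3\le\omega$,

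$$R_K(h,W)\ge\frac{\big(\sum_{j\le J}1/(\pi j)\big)^2}{2hJ+2W+9\pi^2J^3}\ge c\,\frac{\log^2(2\omega)}{h\omega}. \tag{9}$$

### C.3 The middle term

We need many models that say nothing about one another and still satisfy both pattern bounds. We place independent scores on the edges of a sparse graph.

**Lemma 3.** *For integers $v,u\ge2$ there are $t_0,q_0$ with the following property. For every prime $q\ge q_0$, there is a bipartite graph on at least $q^v/2$ models and exactly $q^u$ examples in which every model has degree $D=\lceil q^{u-1}/2\rceil$. Any $v$ examples, and any $u$ models, have at most $t_0$ common neighbors.*

*Proof.* We use a consequence of the Lang–Weil bound proved by Bukh (2015). For all $s,r$ there is $t$ such that the common zero set in $\mathbb F_q^s$ of $s$ polynomials of degree at most $r$ has at most $t$ or at least $q-t\sqrt q$ points. Put $r=uv+1$, and let $t_0$ be the larger of these constants for $s=v$ and $s=u$.

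Let $f(x,y)$ be a uniformly random polynomial on $\mathbb F_q^v\times\mathbb F_q^u$ of degree at most $r$ in $x$ and at most $r$ in $y$. Join model $x$ to example $y$ when $f(x,y)=0$. On a grid of at most $r$ models and $r$ examples, products of affine forms isolate each grid point. The values of $f$ on such a grid are therefore independent and uniform.

The number $\zeta$ of common neighbors of $v$ fixed examples is a sum of $q^v$ indicators of mean $q^{-v}$, any $r$ of which are independent. Hence $\mathbb E\zeta^r\le r^r$. For large $q$, the cited result gives

$$\Pr(\zeta>t_0)\le\Pr(\zeta\ge q/2)\le(2r/q)^r.$$

There are at most $q^{uv}$ sets of $v$ examples, so all satisfy the bound with probability $1-O(1/q)$. The same argument applies to sets of $u$ models.

A model's degree has mean $q^{u-1}$ and variance at most $q^{u-1}$, so it is below $q^{u-1}/2$ with probability at most $4/q$. With probability $1-O(1/q)$, at least half the models have degree at least $D$. Keep those models and delete surplus edges. ∎

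By Bertrand's postulate, choose a prime $q\ge q_0$ with

$$q^u\ge16h,\qquad q^v\ge2\omega,\qquad q\le C\max\{h^{1/u},\omega^{1/v}\}.$$

Keep $K'=\max\{1,\lceil W/h\rceil\}$ models of the graph. This is possible because $K'\le\min\{K,\omega\}$. Put $\varepsilon=D/q^u\ge1/(2q)$.

*The prior.* Draw independent $p_i$ uniform on $[0,1]$, and give each edge of model $i$ an independent Bernoulli$(p_i)$ score. Nonedges score zero. The population is that of a uniformly random example.

On $m$ examples, at most $vm^v$ column patterns have fewer than $v$ ones, and at most $t_0m^v$ models have $v$ or more ones. The same count holds for rows with $u$ in place of $v$. Every population drawn thus lies in $\mathcal P_K(A_0,v,u)$, where $A_0=t_0+\max\{u,v\}$.

*The posterior.* Reveal the identity of each example after its request has been made, which can only help the policy. Under the prior, some model $i\le K'$ has $\mathbb Ex_i\le h$. Let $T$ be the number of distinct edges of $i$ whose scores are seen. Each evaluation of $i$ falls on an edge with conditional probability $\varepsilon$, so $\mathbb ET\le2\varepsilon h$.

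The policy's decisions depend only on observed values, so the posterior factors over models. Given the transcript $\mathcal T$, the law of $p_i$ is beta with total mass $T+2$. Its variance is $\mathbb E[p_i(1-p_i)\mid\mathcal T]/(T+2)$. Given also $p_i$, the $D-T$ unseen scores have mean $p_i$. The Bayes risk for $\mu_i$ is therefore at least

$$q^{-2u}\,\mathbb E\,\frac{(D-T)^2p_i(1-p_i)}{T+2}.$$

With probability at least $1/4$, both $p_i\in[1/4,3/4]$ and $T\le8\varepsilon h\le D/2$. Hence $R_K(h,W)\ge c\varepsilon^2/(\varepsilon h+1)$. If $\varepsilon\ge1/h$, this is at least $c\varepsilon/h$. If $\varepsilon<1/h$, the same bound follows from (8). Thus

$$R_K(h,W)\ge\frac ch\min\{h^{-1/u},\omega^{-1/v}\}. \tag{10}$$

Inequalities (8)–(10) and Theorem 2(a) prove Theorem 1. ∎

### C.4 Proof of Corollary 1

Put $\epsilon=hd$. In the first two regimes the proposed budgets do not depend on $K$. For large $K$ they are at most $Kh$, where $R_K(h,W)\asymp\rho(h,W)$.

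In the first regime, the last two bracketed terms of (1) sum to at most $2\epsilon/C$. Feasibility is then equivalent, up to constants, to $\log^2(2\omega)/\omega\lesssim\epsilon$. For small $\epsilon$ this means $\omega\gtrsim\epsilon^{-1}\log^2(1/\epsilon)$.

In the second regime, $h^{-1/u}\ge\epsilon/c$, so feasibility forces $\omega^{-1/v}\lesssim\epsilon$. A small enough constant in this condition also suffices, because $\log^2(2\omega)/\omega\lesssim\omega^{-1/v}$ and $1/h\le\epsilon/C$. In both regimes $\omega\ge2$ when $c$ is small, so $W\asymp h\omega$.

In the third regime, feasibility forces $\bar h\gtrsim d^{-1/2}$. For small $c$ this gives $\bar h\ge2h$ and $W\ge K\bar h/2$. Conversely, let $W$ be a large multiple of $K/\sqrt d$. As $K\to\infty$, $\bar h$ stays bounded and $W/\bar h\to\infty$, so eventually $\rho(\bar h,W)\le2/\bar h^2$. ∎

## D PROOF OF THEOREM 3

**Upper bound in (a).** Cached means suffice if $V\ge h$ or $h<4$. Otherwise take four blocks of $n=\lfloor h/4\rfloor$ rows, and use the majority predictor of Section 4.2 with $k=2^n$. Each model agrees with its anchor on the whole block, so (4) holds with $s=0$. Sauer's lemma gives $\log\mathcal N(T)\le V\log(e+e|T\cap U|/V)$.

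The argument of Appendix B.2 now applies with $n/V$ in place of $n$ and absolute constants. It bounds the prediction error by $CV/n$, which is the bound of Aden-Ali et al. (2024). Average the predictor on $n_1$ fresh rows and its residual on block 4. The MSE is at most $1/n_1+CV/n^2$, with work at most $3\cdot2^nn_1$ for every $K$. Let $n_1\to\infty$.

**Lower bound in (a).** By monotonicity, assume $V\le h$. Fix $W$, and let $m$ and $B$ be large. An example is a pair $(y,\xi)$, with $y$ uniform on $[m]$ and $\xi$ an independent Bernoulli$(p)$ variable, where $p\le V/(16h)$. One *target* model scores $\xi$. For each $U\subseteq[m]$ with $|U|<V$, add $B$ *decoys* that score $\mathbf 1\{y\in U\}$. The decoys have VC dimension at most $V-1$, and one more column adds at most one. Arrange all models in uniformly random order.

Except with probability $h^2/m+1/16$, the cached values of $y$ are distinct and the target has fewer than $V$ cached ones. On this event, consider a modified run in which the target is replaced by the decoy with $U=\{y_t:t\le h,\ \xi_t=1\}$. The cache is unchanged. Given everything this run sees, the target's position is uniform among $B+1$ identical models. That position is therefore queried with probability at most $W/B$, and otherwise the two runs coincide.

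For large $m$ and $B$, the actual and modified estimates of the target thus agree with probability at least $7/8$. Here the modified estimate is set to zero off the event above. It depends on $p$ only through the $h$ cached values of $\xi$.

Compare $p_1=V/(16h)$ with $p_0=p_1-\Delta$, where $\Delta=\sqrt V/(16h)$. The KL divergence between the two laws of those $h$ values is at most $h\Delta^2/[p_1(1-p_1)]\le1/15$. Their total variation is then at most $1/5$. The laws of the actual estimates are within $1/5+2/8<1/2$. For one value of $p$ and some arrangement of the models, the target has MSE at least $\Delta^2/8=V/(2048h^2)$.

**Part (b).** The classical shrinkage estimate attains $d_0(h)$ with no fresh work (Lehmann & Casella, 1998).

For the converse, fix $W$ and $K$. Some member of $\mathcal L$ has $2^K$ rows on which its columns display every pattern. Index these rows by $\{0,1\}^K$, and keep only $K$ columns that realize the coordinate functions. Every population on $\{0,1\}^K$ is now admissible.

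As in Anonymous (2027), make the models independent, with independent $\mathrm{Beta}(\sqrt h/2,\sqrt h/2)$ means. The posterior factors over models. After the cache, each posterior variance has expectation $d_0(h)$ and is at most $1/4$. Some model receives a fresh evaluation with probability at most $W/K$, so its Bayes risk is at least $d_0(h)-W/(4K)$. Let $K\to\infty$. ∎
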